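# Partial Convexification for Piecewise-Convex Maximization Problems: Upper and Lower Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $z$ maximize $F=\min\{f_1,\dots,f_m\}$ over a compact convex set $D$, where every piece $f_j$ is convex. Tsevendorj's optimality condition certifies $z$ through one convex hull, formed after imposing $m-1$ pieces jointly. We ask whether it is enough to impose $r$ pieces at a time, if all groups of $r$ pieces are used and the operation is repeated. With the pieces scaled so that $f_j\le F(z)+1$ on $D$, we bound the number of rounds needed to certify $\varepsilon$-optimality:

1. At most $2+(m-r-1)/\varepsilon$ rounds are needed. Already for $r=m-2$, some instance needs $1/(m\varepsilon)-1$.
2. For fixed $\delta>0$ and $1\le r\le\min\{m-2,(1-\delta)m\}$, one polyhedral instance of dimension at most $m$ needs $\Omega\big(m/(\varepsilon\log(r+1))\big)$ rounds for all sufficiently small $\varepsilon$.

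So, for small $\varepsilon$ and unrestricted dimension, the worst case is $\Theta(m/\varepsilon)$ for each fixed $r\le m-2$, and imposing 99% of the pieces jointly saves at most a logarithmic factor. In the plane we prove a lower bound $\Omega(m/(r^2\varepsilon))$ when $m\ge3(r+1)$ and $\varepsilon\le1/(3m)$.

**Key-words:** piecewise convex function, global optimality conditions, reverse convex constraints, sequential convexification, rank of cutting planes

## 1. INTRODUCTION

The global optimality condition of [Tse00] reduces the maximization of a piecewise convex function to a question about a single piece. The price is the convex hull of the set where all the other pieces exceed the current value, and [Tse00] ends by pointing out the difficulty of working with this hull. A natural remedy is to convexify a few pieces at a time and iterate.

This article measures the cost of that remedy. Two rounds suffice with $m-1$ pieces at a time. With $m-2$ pieces the number of rounds can grow like $1/\varepsilon$. With any fixed fraction of the pieces it can grow like $m/\varepsilon$, up to a logarithm, and this is no better than the guarantee for one piece at a time.

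Section 2 defines the procedure, recalls earlier work and proves the upper bound. Section 3 turns strategies in a finite game into lower bounds and proves the main result, Theorem 3.1. Section 4 treats two variables.

## 2. PARTIAL CONVEXIFICATION

Let $D\subset\mathbb R^n$ be nonempty, compact and convex. Let $f_j:\mathbb R^n\to\mathbb R$ be convex for $j\in M=\{1,\dots,m\}$, and consider

$$\text{maximize } F(x)=\min_{j\in M}f_j(x)\quad\text{subject to } x\in D.\tag{PCMP}$$

Write $\operatorname{clco}$ for the closed convex hull. For $z\in D$ put
$$D_k(z)=\{x\in D\mid f_j(x)>F(z)\text{ for all }j\ne k\}.$$
Suppose that $f_k(z)=F(z)$ and that $z$ does not minimize $f_k$ on $\mathbb R^n$. By [Tse00, Theorem 3.1 and the remark after it], $z$ is a global maximum if and only if

$$\partial f_k(y)\cap N(\operatorname{clco}D_k(z),y)\neq\emptyset\quad\text{whenever } f_k(y)=F(z),\tag{gS}$$

where $N$ denotes the normal cone. This condition expresses the inclusion $\operatorname{clco}D_k(z)\subset\{f_k\le F(z)\}$.

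Fix a tolerance $\varepsilon\ge0$ and a group size $1\le r\le m-1$. For $K\subset D$ and $S\subset M$ let
$$K[S]=\{x\in K\mid f_j(x)>F(z)+\varepsilon\text{ for all }j\in S\}.$$
*Partial convexification* is the sequence

$$K_0=D,\qquad K_{t+1}=\bigcap_{S\subset M,\ |S|=r}\operatorname{clco}K_t[S].\tag{PC}$$

Every point of $D$ with $F>F(z)+\varepsilon$ lies in every $K_t$. Hence $K_t=\emptyset$ certifies that $z$ is $\varepsilon$-optimal. We study

$$\rho(r,\varepsilon)=\min\{t\mid K_t=\emptyset\}\in\mathbb N\cup\{\infty\},$$

and we measure the scale of an instance by
$$\Gamma=\max_{j\in M}\max_{x\in D}f_j(x)-F(z).$$

The closest earlier results are the following.

- For facial disjunctive constraints, one pass through the constraints gives the convex hull [Bal98]. Balas, Tama and Tind [BTT89] studied when this remains true for reverse convex constraints.
- Repeated convexification need not terminate. Cook, Kannan and Schrijver [CKS90] showed this for split cuts. Li and Richard [LR08] and Dash and Günlük [DG13] extended it to cuts from several splits at once.
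- Convergence in the limit is known for related procedures [KT00, OM01]. Kojima and Takeda [KT01] gave iteration bounds for successive convex relaxations of quadratic constraints.

Non-termination is therefore a known phenomenon. Our subject is the joint dependence of $\rho$ on $m$, $r$ and $\varepsilon$, for which we know of no earlier matching or nearly matching bounds.

**Theorem 2.1.** *Let $z$ be a global maximum of (PCMP). For every $\varepsilon>0$,*
$$\rho(r,\varepsilon)\le 2+\frac{(m-r-1)\,\Gamma}{\varepsilon}.$$
*If $r=m-1$, then $\rho(r,\varepsilon)\le2$ also for $\varepsilon=0$.*

*Proof.* Put $p=m-r$ and $h_j=\max\{f_j-F(z),0\}$. For $U\subset M$ with $|U|=p$ put $h_U=\sum_{j\in U}h_j$. Let $\Phi=\max_U h_U$, and let $\mu_t=\max_{K_t}\Phi$ when $K_t\neq\emptyset$.

Fix $U$, let $S=M\setminus U$, and take $w\in K_t[S]$. Since $F(w)\le F(z)$, some $i$ has $h_i(w)=0$. This $i$ belongs to $U$, because $h_j(w)>\varepsilon$ for $j\in S$. It follows that
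$$h_U(w)\le(p-1)\Gamma\qquad\text{and}\qquad h_U(w)+\varepsilon<\Phi(w)\le\mu_t .\tag{1}$$
For the second inequality, exchange $i$ with any element of $S$.

The function $h_U$ is convex and continuous, so these bounds on $h_U$ extend, in non-strict form, to $\operatorname{clco}K_t[S]$. They therefore hold on $K_{t+1}$ for every $U$. Thus $K_{t+1}\ne\emptyset$ implies
$$\mu_t>\varepsilon,\qquad \mu_{t+1}\le\min\{(p-1)\Gamma,\ \mu_t-\varepsilon\}.$$
If $t\ge1$ and $K_{t+1}\neq\emptyset$, we obtain $\varepsilon<\mu_t\le(p-1)\Gamma-(t-1)\varepsilon$, that is, $t\varepsilon<(p-1)\Gamma$. Both assertions follow. ■

**Remark.**

- For $r=m-1$ and $\varepsilon=0$, the first round forms the sets $\operatorname{clco}D_k(z)$, and the second checks the inclusion expressed by (gS). Theorem 2.1 extends that certificate to all group sizes.
- Lower bounds on $\rho$ apply to every method of the following kind. Start from $L_0=D$. Obtain $L_{t+1}$ from $L_t$ by adding any number of linear inequalities, each valid for $L_t[S]$ for some $S$ with $|S|\le r$. Then $L_t\supset K_t$ by induction. If such a method reaches $L_t\subset\{f_k\le F(z)+\varepsilon\}$ for some $k$, then $K_{t+1}=\emptyset$, so $t\ge\rho(r,\varepsilon)-1$.

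## 3. LOWER BOUNDS

Consider finitely many *variables*, where variable $i$ takes values in an alphabet $A_i$ with $2\le|A_i|\le q$. An *assignment* gives a value to every variable. A *box* is the set of assignments with prescribed values on some nonempty set of variables. Boxes $B_1,\dots,B_m$, with repetitions allowed, form a *cover* if every assignment lies in at least one of them.

A cover defines an instance of (PCMP). The domain is a product of simplices,
$$D=\Big\{x=(x_i)\ \Big|\ x_i\in\mathbb R^{A_i},\ x_i\ge0,\ \sum_{a\in A_i}x_i(a)=1\text{ for all } i\Big\},$$
and the pieces are
$$f_j(x)=\max\big\{x_i(a)-x_i(a')\ \big|\ B_j\text{ prescribes the value }a\text{ to }i,\ \ a'\in A_i\setminus\{a\}\big\}.\tag{2}$$

Given $x\in D$, assign to each variable $i$ a value at which $x_i$ is smallest. This assignment lies in some $B_j$, and then $f_j(x)\le0$. Hence $F\le0$ on $D$. At the barycentre $z$ of $D$ all pieces vanish. So $z$ is a global maximum, $F(z)=0$ and $\Gamma\le1$.

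The cover also defines a game between *Blocker* and *Mover*, played on a current assignment. A round has three steps.

1. Blocker names a set $S\subset M$ with $|S|=r$.
2. Mover chooses some variables to *redraw*, and offers two distinct values for each.
3. Blocker gives each redrawn variable one of its two offered values.

Mover survives the round if the new assignment lies in no $B_j$ with $j\in S$. With *budget* $b$, Mover may redraw each variable at most $b$ times in the whole game.

Proving rank bounds from game strategies is a standard method; see [BGH+06]. The point of the next lemma is that each variable can be redrawn about $1/(q\varepsilon)$ times.

**Lemma 3.1.** *Let $b\ge0$ be an integer with $q(b+1)\varepsilon<1$. If, from some initial assignment, Mover can survive $T$ rounds with budget $b$, then the instance (2) has $\rho(r,\varepsilon)>T$.*

*Proof.* Choose $\eta>\varepsilon$ with $q(b+1)\eta\le1$. A *position* consists of an assignment $(a_i)$ and the remaining budgets $(b_i)$. Say that $x\in D$ *represents* this position if, for every $i$,
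$$x_i(a_i)=b_i\eta,\qquad x_i(a)\ge(b_i+1)\eta\quad\text{for all }a\neq a_i .$$
By the choice of $\eta$, the initial position has a representative.

Suppose that $x$ represents a position whose assignment is outside $B_j$. Then $B_j$ prescribes some value $a\ne a_i$ to some variable $i$, and
$$f_j(x)\ge x_i(a)-x_i(a_i)\ge\eta>\varepsilon.\tag{3}$$

We prove the following by induction on $t$: *if Mover can survive $t$ rounds from a position, then all its representatives lie in $K_t$.* The case $t=0$ is trivial.

Let Mover be able to survive $t+1$ rounds from a position represented by $x$. Fix $S$ and consider Mover's reply. Let $i$ be a redrawn variable, with offered values $a'$ and $a''$. Then $b_i\ge1$, and every coordinate of $x_i$ is at least $b_i\eta$.

Define $x_i'$ by lowering $x_i(a')$ to $(b_i-1)\eta$ and adding the difference to $x_i(a'')$. Define $x_i''$ in the same way with $a'$ and $a''$ exchanged. Both vectors belong to the simplex, and $x_i$ lies on the segment between them. They satisfy the conditions of representation for the values $a'$ and $a''$ respectively, with budget $b_i-1$.

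Doing this for every redrawn variable writes $x$ as a convex combination of points, each representing one of the positions that Blocker can produce in step 3. These points lie in $K_t$ by induction, and in $K_t[S]$ by (3). Since $S$ was arbitrary, $x\in K_{t+1}$. In particular $K_T\ne\emptyset$. ■

**Example 3.1.** Take one variable with $m\ge3$ values, and one box for each value. Then $D$ is the standard simplex in $\mathbb R^m$ and
$$f_j(x)=x_j-\min_{i\ne j}x_i .$$
If $r\le m-2$, Mover can always offer two values outside $S$, and so survives $b$ rounds. Lemma 3.1 gives $\rho(r,0)=\infty$, and $\rho(r,\varepsilon)\ge1/(m\varepsilon)-1$ for $\varepsilon>0$.

Conversely, induction shows that all coordinates are at least $t\varepsilon$ on $K_t$. Therefore
$$\Big|\rho(r,\varepsilon)-\frac1{m\varepsilon}\Big|\le1\qquad(1\le r\le m-2,\ \varepsilon>0).$$
Thus the number $m-1$ in (gS) cannot be lowered, even with iteration. The case $\varepsilon=0$ is the counterpart of [DG13] for (PCMP).

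Example 3.1 misses Theorem 2.1 by a factor $m^2$ when $r\le m/2$. To approach the upper bound we need a cover with many variables, in which Mover can escape by redrawing only a few. We use Tseitin's parity constraints [Tsn68], with each bit encoded by two values, as in the XOR substitutions of proof complexity [Ben09].

Let $G$ be a connected loopless multigraph with at least one edge and with maximum degree at most $4$. Fix a vertex $v_0$ and an integer $q\ge4$. Introduce

- for each edge, a variable with values $0,1,2,3$;
- for each vertex, a variable with $q$ values, of which two are called *off* and $q-2$ are called *on*.

A vertex $v\ne v_0$ is *faulty* if the values of its edges have an odd sum. The vertex $v_0$ is faulty if that sum is even. The *parity cover* has two kinds of boxes at each vertex $v$:

- **(I)** for each choice of values on the edges at $v$ that makes $v$ faulty, and each off value, the box prescribing these values to these edges and to $v$;
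- **(II)** for each on value, the box prescribing that value to $v$.

A vertex is *free* with respect to $S$ if at least two of its type (II) boxes are not among the $B_j$, $j\in S$. An assignment is *located at $v$* if $v$ is the only faulty vertex and the only vertex that is on. For instance, giving all edges the value $0$ and switching on only $v_0$ produces an assignment located at $v_0$.

**Lemma 3.2.** *These boxes form a cover, with at most $q+254$ boxes per vertex. At most $r/(q-3)$ vertices are not free.*

*Suppose that the current assignment is located at $v$, and take any walk from $v$ to a free vertex $v'$. Then Mover can survive the round and reach an assignment located at $v'$, redrawing only $v$, $v'$ and edges of the walk.*

*Proof.* Each edge has two ends, so the number of faulty vertices is odd. A faulty vertex is either off or on, so the assignment lies in a box of type (I) or (II). Each vertex has at most $2\cdot4^4/2=256$ boxes of type (I) and $q-2$ of type (II). A vertex that is not free accounts for at least $q-3$ elements of $S$.

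For the last assertion, Mover redraws every edge that the walk traverses an odd number of times, offering the two values of the opposite parity. This makes $v'$ the only faulty vertex. If $v\ne v'$, Mover offers the two off values at $v$. At $v'$ Mover offers two on values whose boxes are not named by $S$. Whatever Blocker selects, the new assignment is located at $v'$. The only box containing it is one of those two type (II) boxes. ■

It remains to choose a graph on which Mover can use short walks and spread them evenly. The *de Bruijn graph* of order $d\ge1$ has the binary words of length $d$ as vertices. Each word of length $d+1$ is an edge, joining its prefix to its suffix. We delete the two loops.

For vertices $v$ and $v'$, the successive windows of length $d$ in the concatenation $vv'$ form the *shift walk* from $v$ to $v'$. Its edges are windows of length $d+1$ in $vv'$.

Let $G_{s,d}$ consist of $s$ copies of this graph, with one *link* edge between the all-zero words of consecutive copies. It has $s2^d$ vertices. Its maximum degree is at most $4$, because the all-zero word has lost its loop. Take $v_0$ in the first copy. The next proof uses random destinations to balance the load, an idea from randomized routing [Val82].

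**Lemma 3.3.** *Let $0<\gamma<1$, $r\le(1-\gamma)(q-3)2^d$ and $b\ge8(d+3)$. On the parity cover of $G_{s,d}$, Mover can survive at least*
$$\frac{\gamma^2\,b\,s\,2^d}{32\,d}$$
*rounds with budget $b$.*

*Proof.* By Lemma 3.2, in every round each copy has at least $\gamma2^d$ free vertices. Put
$$\theta=\frac{2d}{\gamma^22^d},\qquad T_0=\Big\lceil\frac b{16\theta}\Big\rceil .$$
Mover starts from an assignment located at $v_0$ and plays $s$ phases of $T_0$ rounds each. In round $t$ of phase $\sigma$, Mover goes to a free vertex $v_t$ of copy $\sigma$. For $t\ge2$ the shift walk from $v_{t-1}$ is used. For $t=1$ any walk is used that stays in copy $\sigma$, the preceding copy (if any) and their link.

We claim that Mover can choose the vertices $v_t$ so that each variable of copy $\sigma$ is redrawn fewer than $b/2$ times in rounds $2,\dots,T_0$ of the phase.

A phase is a finite game of perfect information. If the claim fails, Blocker has a deterministic strategy that defeats every sequence of choices. Against this strategy, let Mover choose each $v_t$ uniformly among the free vertices of the copy.

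Fix a variable of the copy, and let $Y_t\in\{0,1\}$ indicate that it is redrawn in round $t\ge2$. Condition on the play through round $t-2$. Each value of the pair $(v_{t-1},v_t)$ then has probability at most $(\gamma2^d)^{-2}$. A given edge occurs in the shift walk for at most $d2^{d-1}$ pairs, and a given vertex belongs to at most $2^{d+1}$ pairs. In both cases the conditional probability of $Y_t=1$ is at most $\theta$.

Let $Z$ be the sum of $Y_t$ over the even, or over the odd, values of $t$ in $\{2,\dots,T_0\}$. Successive conditioning gives
$$\mathbb E\,2^Z\le(1+\theta)^{T_0-1}\le e^{b/16}\le2^{b/8},$$
so $\mathbb P(Z\ge b/4)\le2^{-b/8}$. The copy has at most $3\cdot2^d$ variables, each with two such sums, and $6\cdot2^d\cdot2^{-b/8}<1$. With positive probability, all these sums are less than $b/4$. This contradicts the choice of Blocker's strategy and proves the claim.

Outside rounds $2,\dots,T_0$ of its own phase, a variable of a copy can be redrawn only in the first round of that phase and in the first round of the next. Its total is thus less than $b/2+2\le b$. A link is redrawn at most once. So Mover survives $sT_0$ rounds within budget. ■

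We can now prove the main result.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $1\le r\le\min\{m-2,(1-\delta)m\}$. There is an instance of (PCMP) with $m$ polyhedral pieces on a polytope of dimension at most $m$, with a global maximum $z$ and $\Gamma\le1$, such that*
$$\rho(r,\varepsilon)\ \ge\ \frac{c\,m}{\varepsilon\,\log_2(r+1)}\qquad\text{for all }\ 0<\varepsilon\le\frac c{\log_2(r+1)} .$$
*The instance does not depend on $\varepsilon$.*

*Proof.* Put
$$L=\lceil516/\delta\rceil,\qquad c=\frac{\delta^2}{2048L^2},\qquad\gamma=\frac\delta2,\qquad\lambda=\log_2(r+1)\ge1 .$$
If $m<2L$, use Example 3.1. Since $\varepsilon\le c\le1/(2m)$, it gives $\rho\ge1/(2m\varepsilon)\ge m/(8L^2\varepsilon)$, which is enough.

Now let $m\ge2L$. Choose $\ell\ge1$ with $2^\ell L\le m<2^{\ell+1}L$, and set
$$q=\lfloor m/2^\ell\rfloor-254,\qquad d=\min\{\ell,\lceil\log_2(2r)\rceil\},\qquad s=2^{\ell-d}.$$
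Then $4\le q<2L$ and $1\le d\le\log_2(4r)\le2\lambda$.

The parity cover of $G_{s,d}$ has at most $2^\ell(q+254)\le m$ boxes. Repeat boxes until there are exactly $m$, and take the instance (2). The graph has $2^\ell$ vertices and at most $2\cdot2^\ell$ edges, so $\dim D\le2^\ell(q-1+6)\le m$.

We check that $r\le(1-\gamma)(q-3)2^d$. If $d<\ell$, this follows from $2^d\ge2r$. If $d=\ell$, then
$$(q-3)2^\ell\ge m-258\cdot2^\ell\ge(1-258/L)\,m\ge(1-\gamma)m ,$$
and $(1-\gamma)^2m\ge(1-\delta)m\ge r$.

Let $b$ be the largest integer with $q(b+1)\varepsilon<1$, so that $b\ge1/(q\varepsilon)-2$. Since $c\le1/(136L)$,
$$\frac1{q\varepsilon}\ge\frac{\lambda}{2Lc}\ge68\lambda\ge34d .$$
Hence $b\ge32d\ge8(d+3)$ and $b\ge1/(2q\varepsilon)\ge1/(4L\varepsilon)$. Lemmas 3.1 and 3.3 now give
$$\rho(r,\varepsilon)\ \ge\ \frac{\gamma^2\,b\,2^\ell}{32d}\ \ge\ \frac{\delta^2}4\cdot\frac1{4L\varepsilon}\cdot\frac m{2L}\cdot\frac1{64\lambda}\ =\ \frac{cm}{\varepsilon\lambda}.\qquad■$$

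**Remark.**

- For fixed $r$, take $\delta=2/(r+2)$. Theorems 2.1 and 3.1 then show that the worst case over instances with $\Gamma\le1$ is $\Theta(m/\varepsilon)$. This holds uniformly in $m\ge r+2$ and in $\varepsilon$ below a threshold depending only on $r$.
- For $r=\lfloor0.99m\rfloor$ and large $m$, the lower bound is $\Omega(m/(\varepsilon\log m))$. By Theorem 2.1, single pieces never need more than $2+m/\varepsilon$ rounds.
- The data are simple. Each piece is a maximum of differences of two coordinates, and the number of these differences is bounded in terms of $\delta$ alone.

## 4. PROBLEMS IN THE PLANE

In Section 3 the dimension grows with $m$. In view of Helly's theorem, one might hope that groups of $n+1$ pieces give fast termination in $\mathbb R^n$. This fails already for $n=2$, whatever the group size.

**Theorem 4.1.** *Let $r\ge1$, $m\ge3(r+1)$ and $0<\varepsilon\le1/(3m)$. There is an instance of (PCMP) with $m$ pieces on the unit disc, with a global maximum $z$ and $\Gamma\le1$, such that*
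$$\rho(r,\varepsilon)\ge\frac m{384\,r^2\varepsilon}.$$
*The instance may depend on $\varepsilon$ when $r\ge2$. It does not when $r=1$.*

*Proof.* Let $N=\lfloor m/(r+1)\rfloor\ge3$. Let $u_1,\dots,u_N$ be equally spaced unit vectors, and let $\nu_i$ be a unit vector orthogonal to $u_i$. Put
$$s_l=6\varepsilon\,(l-r/2)\quad(l=0,\dots,r),\qquad\eta=3r\varepsilon=\max_l|s_l| .$$
Then $\eta+3\varepsilon\le3m\varepsilon/N\le1/N$.

Divide the plane into $N$ sectors of angle $2\pi/N$ with axes $u_i$. Divide sector $i$ into $r+1$ closed convex cells $C_{i,l}$, according to which $s_l$ is nearest to $\langle\nu_i,x\rangle$. For $r=1$ the cells are the two halves of the sector. The pieces are the functions $\frac12\operatorname{dist}(x,C_{i,l})$, with repetitions to make $m$ in all. Then $F\equiv0$, so any $z\in D$ is a global maximum.

For $1/2\le R\le3/4$, the point $Ru_i+s_l\nu_i$ belongs to $D\cap C_{i,l}$. In particular every cell meets $D$, so $\Gamma\le1$. The distance from this point to the boundary of its sector is at least
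$$R\sin(\pi/N)-\eta\ge1/N-\eta\ge3\varepsilon.$$
Its distance to the other cells of its sector is also at least $3\varepsilon$. So every piece belonging to another cell exceeds $\varepsilon$ at this point.

Define
$$P(R)=\operatorname{conv}\{Ru_i+s\nu_i\mid 1\le i\le N,\ |s|\le\eta\},\qquad R_t=\tfrac34-2t\eta\tan(\pi/N).$$
We show by induction that $P(R_t)\subset K_t$ as long as $R_t\ge1/2$. For $t=0$ this is clear.

Assume it for $t$, let $R_{t+1}\ge1/2$, and fix $S$ with $|S|=r$. Each sector $i$ has a cell $C_{i,l(i)}$ whose piece does not occur in $S$. Therefore
$$w_i=R_tu_i+s_{l(i)}\nu_i\in K_t[S].$$
It suffices to prove $P(R_{t+1})\subset\operatorname{conv}\{w_1,\dots,w_N\}$, and we compare support functions.

Let $e$ be a unit vector, making the angle $\varphi_j\in[0,\pi]$ with $u_j$. Let $\varphi=\varphi_i\le\pi/N$ be the smallest of these angles. Put $R=R_{t+1}$ and $\beta=\arctan(\eta/R)\le2/N\le\pi/N$. The support function of $P(R)$ at $e$ is
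$$\max_j\,(R\cos\varphi_j+\eta\sin\varphi_j)=\sqrt{R^2+\eta^2}\,\max_j\cos(\varphi_j-\beta).$$
For $j\ne i$ we have $\varphi_j-\beta\ge2\pi/N-\varphi-\beta\ge|\varphi-\beta|$, so the maximum is attained at $j=i$. Since $R_t-R\ge2\eta\tan\varphi$,
$$R\cos\varphi+\eta\sin\varphi\le R_t\cos\varphi-\eta\sin\varphi\le\langle e,w_i\rangle .$$
This completes the induction.

Consequently $\rho(r,\varepsilon)\ge1/(8\eta\tan(\pi/N))$. The stated bound follows from $\tan(\pi/N)\le6/N$ and $N\ge\frac34\cdot\frac m{r+1}\ge\frac{3m}{8r}$. ■

**Remark.** For every fixed $r$, Theorem 4.1 matches the order $m/\varepsilon$ of Theorem 2.1 in two variables. Dimension two is the smallest possible. On a line, each round that leaves a nonempty interval removes for good a piece that was at most $F(z)$ at the previous left endpoint, so $\rho\le m$ for $\varepsilon>0$.

## 5. CONCLUDING REMARKS

The joint treatment of $m-1$ pieces in (gS) is essential to its exactness. With one piece fewer, partial convexification may never certify optimality, and its error may decrease only in inverse proportion to the number of rounds. When at least two pieces and a fixed fraction of all pieces are left out of each group, we have determined the worst-case number of rounds for small $\varepsilon$ up to a factor $O(\log(r+1))$.

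Two gaps remain. We do not know whether this logarithm is necessary; in our construction it is the length of Mover's walks. We also do not know the right dependence on $m$ when $m-r=o(m)$. For $r=m-2$ and $\Gamma\le1$, our bounds are $1/(m\varepsilon)-1$ and $2+1/\varepsilon$.

The lower bounds concern convexification in the original variables. They do not cover methods that branch or that keep additional variables between rounds. Our instances are also nonsmooth and have a continuum of maximizers. The worst case for strongly convex quadratic pieces, such as those in Examples 3.1 and 3.2 of [Tse00], is left open.
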